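# Three Exponential Running Times for Spatial Reasoning: A Conditional Classification of the RCC-8 Fragments that Contain the Basic Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

The *region connection calculus* RCC-8 is solvable in $2^{O(n\log n)}$ time, where $n$ is the number of variables. We study how much faster its fragments can be solved, for all fragments that contain the eight basic relations. Unconditionally, we solve three NP-hard fragments, with 150, 160 and 166 of the 256 relations, in $2^{O(n)}$ time. We solve a fragment with 184 relations, which contains all three, in $2^{O(n\log\log n)}$ time. These algorithms use branching and polynomial space. We then assume that $k$-Clique in graphs with $k^{1.01}$ vertices has no $2^{o(k\log k)}$ time algorithm. Under this hypothesis, the first three fragments are exactly the maximal single exponential ones. Every fragment outside them has optimal running time $2^{\Theta(n\log\log n)}$ if it lies within the 184 relations, and $2^{\Theta(n\log n)}$ otherwise.

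## 1 Introduction

*Qualitative spatial reasoning* asks whether an incomplete description of how regions touch, overlap and contain each other is consistent. Its best-known formalism is RCC-8 (Randell, Cui, & Cohn, 1992), an NP-complete infinite-domain *constraint satisfaction problem* (CSP). Among its fragments that contain the basic relations, exactly three are maximal tractable unless P = NP. They are called $\hat{\mathcal H}_8$, $\mathcal C_8$ and $\mathcal Q_8$ (Renz & Nebel, 1999; Renz, 1999).

Much less is known beyond polynomial time. Jonsson, Lagerkvist, and Osipov (2021) solve RCC-8 in $2^{O(n\log n)}$ time by enumerating orders. Lagerkvist, Groven, and Eriksson (2026) improve this to $O^*((cn/\log n)^n)$ and give a single exponential algorithm for an NP-hard fragment of Allen's interval algebra. They also show that networks can have quadratically many non-redundant constraints, which is evidence against branching. They ask which other NP-hard fragments are solvable in $2^{O(n)}$ time, and suggest adding a relation to a maximal tractable class. They also ask whether running times close to $n^n$ can be proved necessary.

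We address both questions for all fragments of RCC-8 that contain the basic relations. Our first contribution is algorithmic and unconditional. Each maximal tractable class extends to an NP-hard class solvable in $2^{O(n)}$ time. Moreover, a simple branching algorithm handles 184 of the 256 relations in $2^{O(n\log\log n)}$ time, which reduces the base of the exponential from $n/\log n$ to a power of $\log n$. This algorithm may branch on quadratically many constraints. Its analysis shows that almost all decisions along a branch can be predicted from a short description.

Our second contribution is a pair of conditional lower bounds. The exponential-time hypothesis has been refuted (see MIT Hardness Group, 2026; Gaspers, 2026). For bounds with logarithmic factors in the exponent, Szeider has proposed the hypothesis that $k\times k$ Clique has no $2^{o(k\log k)}$ algorithm (see Molter, 2026). We use a version for graphs with $k^{1.01}$ vertices, which is at least as strong. Under it, the three single exponential classes cannot be enlarged, there are no other maximal ones, and every remaining fragment has optimal exponent $\Theta(n\log\log n)$ or $\Theta(n\log n)$. The $n\log\log n$ lower bound needs only the weaker assumption that CNF formulas with $N$ variables and length $N^{1.1}$ cannot be decided in $2^{o(N)}$ time.

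Thus, under this hypothesis, the question of $2^{O(n)}$ versus $2^{O(n\log n)}$ has a third answer, and one relation added to the basic ones is enough to produce it.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $O^*$ suppresses polynomial factors. Logarithms are binary. All algorithms and reductions are deterministic.

### 2.1 Constraint Satisfaction Problems and RCC-8

The *basic relations* of RCC-8 are $DC$, $EC$, $PO$, $TPP$, $NTPP$, $TPP^{-1}$, $NTPP^{-1}$ and $EQ$. A *relation* is a set of basic relations, read as their union. In this paper a *fragment* is a set $\Gamma$ of relations **that contains all basic relations**.

An instance of $\mathrm{CSP}(\Gamma)$ has $n$ variables, also called regions, and constraints $R(x,y)$ with $R\in\Gamma$. We may read $R(x,y)$ as $R^{-1}(y,x)$. The question is whether the constraints can be satisfied by nonempty regular closed sets in some topological space. Equivalently, one may use the homogeneous representation of Bodirsky and Wölfl (2011).

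We use four kinds of *atoms*:

- $x\le y$, meaning $TPP$, $NTPP$ or $EQ$;
- $x\ll y$, meaning $NTPP$;
- $O(x,y)$, or *overlap*, meaning neither $DC$ nor $EC$;
- $C(x,y)$, or *contact*, meaning not $DC$.

We write $x\equiv y$ for $EQ$, and $x<y$ if $x\le y$ and $x\not\equiv y$. A *scenario* assigns a basic relation to each pair, respecting inverses and with $EQ$ on the diagonal, such that:

- **(A1)** $\le$ is transitive, and $w\le x\ll y\le z$ implies $w\ll z$;
- **(A2)** if $y\le z$, then $O(x,y)$ implies $O(x,z)$ and $C(x,y)$ implies $C(x,z)$;
- **(A3)** $C(x,y)$ and $y\ll z$ imply $O(x,z)$.

The following is a form of the well-known consistency test for basic relations.

**Lemma 1.** *An instance is satisfiable if and only if some scenario satisfies its constraints.*

*Proof.* Regular closed sets satisfy (A1)–(A3). Conversely, given a scenario, take a disjoint union of copies of $[-1,1]$. For each copy we specify which regions contain its left and right halves.

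- For each $a$, use $\{c: a\le c\}$ and $\{c:a\ll c\}$.
- For each atom $O(a,b)$, use $\{c:a\le c\text{ or }b\le c\}$ on both halves.
- For each atom $C(a,b)$, use $\{c:a\le c\text{ or }b\ll c\}$ and $\{c:b\le c\text{ or }a\ll c\}$.

These sets are upward closed. If $c\ll d$ and $c$ contains one half, then $d$ contains both. So all atoms $\le$ and $\ll$ are realized, and copies of the first kind exclude any others. The remaining copies realize $O$ and $C$. By (A2) and (A3), regions on a common half overlap in the scenario, and regions on a common copy are in contact. ∎

From now on, a *solution* is such a scenario.

### 2.2 Horn Relations

Order the basic relations by inclusion of their sets of atoms. There are two kinds of incomparable pairs. A proper part and an inverse proper part have meet $PO$, while $EQ$ and $NTPP^{\pm1}$ have meet $TPP^{\pm1}$. A relation is *Horn* if it is closed under meets. The Horn relations form the class $\hat{\mathcal H}_8$ of Renz and Nebel (1999).

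A satisfiable Horn instance has a *least solution*, whose atoms hold in every solution. It is found in polynomial time by propagation. We repeatedly apply (A1)–(A3) and raise each pair to the least basic relation containing its atoms. For each constraint, we raise its pair to the least member of the constraint containing those atoms. If no such relation exists, the instance is unsatisfiable.

## 3 The Classification

**Definition 2.** A relation $R$ is *two-way* if $PO\notin R$ and $R$ meets both $\{TPP,NTPP\}$ and $\{TPP^{-1},NTPP^{-1}\}$. Otherwise it is *one-way*. A one-way relation has *type* $i$ if it or its inverse is a relation $R$ satisfying condition $i$:

1. $NTPP,EQ\in R$, $TPP\notin R$, and $R$ meets $\{DC,EC,PO\}$;
2. $EC\in R$, $PO\notin R$, and $R$ meets $\{TPP,NTPP\}$;
3. $EQ\in R$, $PO\notin R$, and $R$ meets both $\{DC,EC\}$ and $\{TPP,NTPP\}$.

Let $\mathcal S_i$ be the set of one-way relations that do not have type $i$.

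Table 1 compares these classes with the maximal tractable ones. Each $\mathcal S_i$ properly contains one of them, and is NP-hard by Renz (1999).

| Class | Relations (together with inverses) | Size | Time |
|---|---|---|---|
| $\mathcal S_1$ | $\hat{\mathcal H}_8$ and $\{NTPP,EQ\}$ | 150 | $2^{O(n)}$ |
| $\mathcal S_2$ | $\mathcal C_8$, $\{EC,EQ\}$ and $\{DC,EC,EQ\}$ | 160 | $O^*(2^n)$ |
| $\mathcal S_3$ | $\mathcal Q_8$ and all subsets of $\{TPP,NTPP,EQ\}$ | 166 | $2^{O(n)}$ |
| One-way | all one-way relations | 184 | $2^{O(n\log\log n)}$ |
| RCC-8 | all relations | 256 | $2^{O(n\log n)}$ |

*Table 1: Unconditional upper bounds. The last row is due to Jonsson et al. (2021).*

**Hypothesis 3** (Narrow Clique Hypothesis, NCH). *No algorithm decides in $2^{o(k\log k)}$ time whether a graph with at most $k^{1.01}$ vertices has a clique of size $k$.*

We introduce this variant because a $k\times k$ Clique instance has order $k^4$ bits, whereas a network on $O(k)$ regions has only $O(k^2)$. By Lemma 11 below, NCH implies Szeider's hypothesis. We do not know whether the converse holds.

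**Theorem 4.** *Let $\Gamma$ be a fragment of RCC-8 containing all basic relations.*

1. *If $\Gamma\subseteq\mathcal S_i$ for some $i$, then $\mathrm{CSP}(\Gamma)$ is solvable in $2^{O(n)}$ time.*
2. *If all relations of $\Gamma$ are one-way, then $\mathrm{CSP}(\Gamma)$ is solvable in $2^{O(n\log\log n)}$ time. If, in addition, $\Gamma$ is contained in no $\mathcal S_i$, then under NCH it is not solvable in $2^{o(n\log\log n)}$ time.*
3. *If $\Gamma$ contains a two-way relation, then under NCH, $\mathrm{CSP}(\Gamma)$ is not solvable in $2^{o(n\log n)}$ time.*

**Example 5.** The relation $\{EC,NTPP,EQ\}$ has all three types. Under NCH, adding it to the basic relations gives a problem with optimal running time $2^{\Theta(n\log\log n)}$.

## 4 Branching Algorithms

Let $I$ be an instance with one-way relations. A pair $(x,y)$ is *critical* if a constraint on it contains $NTPP$ and $EQ$ but not $TPP$. Adding $TPP$ to all such constraints gives a Horn instance, the *relaxation* of $I$. A solution of the relaxation satisfies $I$ exactly when no critical pair is $TPP$.

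Let $G$ be the set of pairs $(a,b)$ with a constraint that excludes $PO$, $TPP^{-1}$ and $NTPP^{-1}$. For these pairs, overlap implies $a\le b$, also in the relaxation.

> **Algorithm 1.** $\mathrm{Solve}(J)$, first called on the relaxation of $I$.
>
> 1. If $J$ is unsatisfiable, return *False*. Otherwise let $\mu$ be its least solution.
> 2. If $\mu$ satisfies $I$, return *True*.
> 3. If some $(a,b)\in G$ has $a<b$ in $\mu$ and has not been asked on this branch, *ask* the first such pair. That is, return $\mathrm{Solve}(J\wedge a\equiv b)\vee\mathrm{Solve}(J\wedge a\not\equiv b)$.
> 4. Otherwise take the first critical pair $(x,y)$ that is $TPP$ in $\mu$, and return $\mathrm{Solve}(J\wedge x\ll y)$.

**Lemma 6.** *Algorithm 1 decides $I$ in polynomial space.*

*Proof.* All added constraints are Horn, and the recursion has depth $O(n^2)$. It remains to justify step 4.

Compute $\mu$ by adding the constraints in the order of the recursion, propagating after each addition. The atom $x\le y$ follows by transitivity from inclusions introduced by constraints. Since $x<y$, one of these inclusions satisfies $x\le a<b\le y$ in $\mu$.

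The added constraints introduce no strict inclusions, so $a\le b$ came from the relaxation. Just before it was introduced, all atoms on $(a,b)$ were atoms of $PO$. The responsible constraint therefore excludes $PO$ and contains $TPP$ or $NTPP$. It is one-way, so $(a,b)\in G$.

Since step 3 does not apply, $J$ contains $a\not\equiv b$. Thus every solution of $J$ has $x<y$, and every common solution of $I$ and $J$ has $x\ll y$. ∎

We call the two branches of a question *yes* and *no*. A sequence of answers is *live* if the Horn instance obtained after the last answer is satisfiable. Up to a polynomial factor, the running time is bounded by the number of live sequences.

For a preorder $\le$, write $D(v)=\{a:a\le v\}$ and $\lambda(v)=|D(v)|$. If $a\le b$, then $\lambda(a)\le\lambda(b)$, with equality exactly when $a\equiv b$.

### 4.1 Single Exponential Time

If the inclusions are known in advance, few patterns of equalities are possible. The proof encodes a forest by a degree vector, an idea familiar from root polytopes (Postnikov, 2009).

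**Lemma 7.** *Fix a digraph $G_0$ on $n$ vertices. Over all preorders containing $G_0$, there are $2^{O(n)}$ different sets $Z=\{(a,b)\in G_0:a\equiv b\}$.*

*Proof.* Choose a spanning forest $F$ of $Z$, ignoring directions, and put $d=\sum_{(a,b)\in F}(\mathbf e_b-\mathbf e_a)\in\mathbb Z^n$. Since $\|d\|_1\le2n$, there are $2^{O(n)}$ possible vectors.

Suppose that $Z'$ has a forest $F'$ with the same vector. With $\lambda$ taken from the preorder of $Z$,
$$0=\langle\lambda,d\rangle=\sum_{(a,b)\in F'}(\lambda(b)-\lambda(a)).$$
All terms are nonnegative, so $F'\subseteq Z$. Transitivity gives $Z'\subseteq Z$, and symmetry gives $Z'=Z$. ∎

**Theorem 8.** *$\mathrm{CSP}(\mathcal S_1)$ and $\mathrm{CSP}(\mathcal S_3)$ are solvable in $2^{O(n)}$ time, and $\mathrm{CSP}(\mathcal S_2)$ in $O^*(2^n)$ time, all in polynomial space.*

*Proof.* For $\mathcal S_1$ and $\mathcal S_3$, let $G_0$ consist of the pairs with a constraint contained in $\{TPP,NTPP,EQ\}$. Start from the relaxation and ask all pairs of $G_0$ in a fixed order, abandoning sequences that are not live. By Lemma 7, there are $2^{O(n)}$ live sequences.

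In $\mathcal S_1$, the only non-Horn relations are $\{NTPP,EQ\}$ and its inverse. The answers reduce these constraints to basic relations, which leaves a Horn instance.

In $\mathcal S_3$, continue with Algorithm 1. A further question concerns a constraint that excludes $PO$ and meets both $\{DC,EC\}$ and $\{TPP,NTPP\}$. It does not have type 3, so it excludes $EQ$, and the yes branch fails immediately.

For $\mathcal S_2$, maintain a Horn instance $J$ consisting of the relaxation and some equalities. Reject if it is unsatisfiable, and otherwise let $\mu$ be its least solution. For every critical pair $(x,y)$ that is $TPP$ in $\mu$, add the atoms
$$a\ll b\quad(a\le x,\ y\le b)\qquad\text{and}\qquad O(a,b)\quad(C(a,x),\ y\le b).$$
This leaves $\le$ and $C$ unchanged and preserves (A1)–(A3). Pairs change only from $TPP$ to $NTPP$ or from $EC$ to $PO$. If the resulting scenario satisfies $I$, accept.

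Otherwise, a changed pair violates a constraint $R(a,b)$. Let $(x,y)$ be a critical pair that caused the change. Every common solution of $I$ and $J$ has $x\equiv y$ or contains the new atom. If that atom is $a\ll b$, the second alternative is impossible. If it is $O(a,b)$, then $EC\in R$ and $PO\notin R$. As $R$ does not have type 2, overlap then implies $a\equiv b$.

We can therefore branch on at most two equalities, neither of which holds in $\mu$. Each merges two equivalence classes, so the depth is less than $n$. ∎

### 4.2 An Improved Algorithm for One-Way Relations

In general, an answer creates overlaps, overlaps create inclusions, and inclusions create new questions. Lemma 7 then no longer applies. We instead exploit that a pair of $G$ must be an inclusion whenever its ends have a common part.

The proof has three steps. We first discard questions whose ends have down-sets of noticeably different sizes. We then use a few landmarks to recognize a digraph of inclusions that contains almost all remaining questions. Last, two samples of this digraph, in the spirit of Clarkson and Shor (1989), predict almost all answers.

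**Theorem 9.** *Algorithm 1 solves every instance with one-way relations in $2^{O(n\log\log n)}$ time and polynomial space.*

*Proof.* Let $n$ be large and $L=\lceil\log n\rceil$. We encode each live sequence with $O(n\log L)$ bits. The decoder knows $I$, so it can compute each question from the preceding answers.

Fix a live sequence, and take $\le$, $D$ and $\lambda$ from its final least solution. Every question $(a,b)$ has $a\le b$, and its answer is yes exactly when $\lambda(a)=\lambda(b)$. There are fewer than $n$ yes answers. Moreover,
$$(a,b)\in G\ \text{ and }\ D(a)\cap D(b)\ne\emptyset\quad\Longrightarrow\quad a\le b.\tag{1}$$

*Close questions.* Put $\sigma(v)=\lfloor20L\ln\lambda(v)\rfloor$. A question $(a,b)$ is *close* if $\sigma(a)=\sigma(b)$. All other questions have answer no. Let $H$ be the undirected graph of close questions, with the neighbours of each vertex ordered by first appearance.

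In a component of $H$ with $\sigma$-value $s$, all down-sets have size in $[m,me^{1/(20L)})$, where $m=e^{s/(20L)}$. Down-sets of adjacent vertices are nested, so they differ in at most $m/(10L)$ elements. Consequently,
$$\operatorname{dist}_H(a,b)\le8L\quad\Longrightarrow\quad D(a)\cap D(b)\ne\emptyset.\tag{2}$$

*Landmarks.* A vertex is *heavy* if it has at least $L^2$ neighbours in $H$. Sample each vertex with probability $1/L$, and add each heavy vertex with no sampled vertex among its first $L^2$ neighbours. The expected size of the result is at most $n/L+ne^{-L}$. Fix such a set $T$ of size $O(n/L)$.

For heavy $v$, let $\tau(v)=v$ if $v\in T$. Otherwise let $\tau(v)$ be its first neighbour in $T$. Given $T$, this value is known once $L^2$ neighbours of $v$ have appeared.

Build a greedy spanner $H'$ on $T$ (Althöfer et al., 1993). That is, go through the pairs of $T$ at $H$-distance at most 3, and add a pair as an edge if its current distance in $H'$ exceeds $2L$. Then $H'$ has girth greater than $2L+1$. A subgraph of minimum degree 3 would have more than $2^L\ge n$ vertices, so $H'$ has at most $2|T|$ edges.

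Define
$$G^*=\{(a,b)\in G: a,b\text{ are heavy and }\operatorname{dist}_{H'}(\tau(a),\tau(b))\le2L\}.$$
It contains every close question between heavy vertices. The ends of any pair in $G^*$ have $H$-distance at most $6L+2$. By (1) and (2), every $(a,b)\in G^*$ satisfies $a\le b$, whether it was asked or not.

*Two samples.* Let $T_1$ contain each heavy vertex with probability $1/L$. For heavy $b$, put
$$\ell(b)=\max\{\lambda(t):t\in T_1,\ (t,b)\in G^*\}\le\lambda(b),$$
where $\max\emptyset=0$. Call $(a,b)\in G^*$ *short* if $\lambda(a)>\ell(b)$. List the in-neighbours of $b$ by decreasing $\lambda$. Only those before the first member of $T_1$ give short pairs, and their expected number is at most $L$. By Markov's inequality, we can fix $T_1$ of size $O(n/L)$ with $O(nL)$ short pairs.

Put $\mathrm{low}(b)=\min\{\lambda(b),\ell(b)+1\}$. A pair $(a,b)\in G^*$ that is not short satisfies
$$\lambda(a)<\mathrm{low}(b)\qquad\text{or}\qquad\lambda(a)=\mathrm{low}(b)=\lambda(b).\tag{3}$$

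Sample $T_2$ in the same way. For heavy $a$, put $\Lambda(a)=\{\mathrm{low}(t):t\in T_2,\ (a,t)\in G^*\}$. Let $\kappa(a)$ be the number of values in $\Lambda(a)$ that are at most $\lambda(a)$. Let $\mathrm{up}(a)$ be the least remaining value, or $\infty$ if there is none.

By (3), $\kappa(a)$ exceeds the number of short pairs leaving $a$ by at most one. Hence $\sum_a\kappa(a)=O(nL)$.

Call $(a,b)\in G^*$ *missed* if $\lambda(a)<\mathrm{low}(b)<\mathrm{up}(a)$. List the out-neighbours $b$ of $a$ with $\mathrm{low}(b)>\lambda(a)$ by increasing $\mathrm{low}(b)$. Only those before the first member of $T_2$ give missed pairs. We can therefore fix $T_2$ of size $O(n/L)$ with $O(nL)$ missed pairs.

*The encoding.* We record:

- the length of the sequence, the set $T$ and the graph $H'$;
- the members of $T_1$ and $T_2$, with their values of $\tau$, $\lambda$ and $\mathrm{low}$;
- for every vertex $v$, the values $\sigma(v)$, $\kappa(v)$ and $\mathrm{low}(v)-\ell(v)\in\{0,1\}$, using zero where a value is undefined.

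The first two items take $O(n)$ bits. The third takes $O(n\log L)$ bits, since $\sigma(v)=O(L^2)$ and $\sum_v\kappa(v)=O(nL)$.

Once the decoder has seen $L^2$ neighbours of $v$ in $H$, it knows $\tau(v)$. It can then find the $G^*$-neighbours of $v$ in both samples, and compute $\mathrm{low}(v)$ and $\mathrm{up}(v)$.

Call a question $(a,b)$ *settled* if it is not close, or if both ends already have $L^2$ neighbours and $\mathrm{up}(a)\le\mathrm{low}(b)$. The decoder recognizes settled questions. Their answer is no, since in the second case $\lambda(a)<\mathrm{up}(a)\le\mathrm{low}(b)\le\lambda(b)$.

At most $2nL^2$ close questions have an end with fewer than $L^2$ earlier neighbours. Every other unsettled question lies in $G^*$. By (3), it is short, missed, or answered yes. Thus $O(nL^2)$ questions are unsettled. Recording the positions of the fewer than $n$ yes answers among them takes $O(n\log L)$ further bits and determines the sequence. ∎

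## 5 Lower Bounds

Both reductions construct solutions in the same way. A *diagram* is a set of basic constraints, called *links*, whose relations are called *labels*. A link $TPP(a,b)$ or $NTPP(a,b)$ is an *arc* $a\to b$. An $EQ$ link is an arc in both directions. All other links are *idle*. Let $D(b)$ be the set of regions with a directed path to $b$, including $b$ itself.

Suppose that only $EQ$ arcs lie on directed cycles. The diagram then *generates* a scenario:

- $a\le b$ if $a\in D(b)$, and $a\ll b$ if some path from $a$ to $b$ has an $NTPP$ arc.
- $C(a,b)$ if $D(a)$ and $D(b)$ intersect or are joined by an $EC$ or $PO$ link.
- $O(a,b)$ if these sets intersect, or are joined by a $PO$ link, or are joined by an $EC$ link from $a'\in D(a)$ to $b'\in D(b)$ with $a'\ll a$ or $b'\ll b$.

Conditions (A1)–(A3) follow directly. Call an idle link $ab$ *isolated* if no other link has one end in $D(a)$ and the other in $D(b)$.

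**Observation 10.** *The generated scenario satisfies all $EQ$ and $NTPP$ links, every $TPP$ arc that is the only simple directed path between its ends, and every isolated link.*

For the last assertion, note that isolation makes $D(a)$ and $D(b)$ disjoint. A common element differs from one of $a,b$, and the first arc on its path to that region would violate isolation.

We also put Clique in a convenient form. The proof combines degree branching (Kleitman & Winston, 1982), a colouring step similar to those of Cygan et al. (2017), and colour coding.

**Lemma 11.** *Let $q=\lceil k^{0.02}\rceil$. An instance of $k$-Clique with at most $k^{1.01}$ vertices reduces in $2^{O(k)}$ time to a disjunction of instances of the following problem.*

*We are given a graph with at most $k^{1.01}$ vertices and maximum degree at most $q$. It is partitioned into $O(k^{0.55})$ independent classes, with at most one edge between any two classes. We are also given at most $k$ disjoint nonempty lists, each with at most $q$ vertices from one class. The task is to choose pairwise nonadjacent vertices, one from each list.*

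*Proof.* Complement the graph and look for an independent set. Put $\nu=k^{1.01}$. While a vertex has degree greater than $q$, branch on deleting it, or choosing it and deleting its closed neighbourhood. The second alternative occurs at most $\nu/q\le k^{0.99}$ times on a branch. So there are $2^{o(k)}$ branches.

Place the remaining vertices greedily in classes of size at most $\lceil\sqrt\nu\rceil$. A vertex avoids full classes, classes of vertices within distance two, and classes already adjacent to the class of one of its neighbours. This needs $O(q^2\sqrt\nu)=O(k^{0.55})$ classes and gives the required partition.

Split the classes into $O(k^{0.99})$ pieces of size at most $q$. Guess the number $j$ of solution vertices in each piece. For $j\ge1$, one can construct in time $2^{O(j)}q^{O(1)}$ a family of $2^{O(j)}\log q$ maps from the piece to $[j]$, such that every $j$-subset is mapped injectively by some member (Alon, Yuster, & Zwick, 1995). Guess a surjective member and use its fibres as lists. The total number of guesses is $2^{O(k)}$. ∎

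### 5.1 Two-Way Relations

**Theorem 12.** *If a fragment $\Gamma$ contains a two-way relation and $\mathrm{CSP}(\Gamma)$ is solvable in $2^{o(n\log n)}$ time, then NCH fails.*

*Proof.* Let $R\in\Gamma$ be two-way. Choose $\pi,\pi'\in\{TPP,NTPP\}$ with $\pi\in R$ and $\pi'^{-1}\in R$. We encode an instance from Lemma 11 with $O(k)$ regions. We use directions in convex position, as in Behrend (1946) and Hesse (2003).

A *selector* has a region for each point of $\{0,\dots,q\}\times[2q^2]\times[2q^3]$. It has $q^6$ *lines*, indexed by $p\in[q^2]\times[q^3]$ and $s\in[q]$. The points of a line are
$$y_j=(j,\ p+j(s,s^2)),\qquad 0\le j\le q.$$
Give each list its own line, so that each selector serves only one class. This requires $k/q^6+O(k^{0.55})$ selectors, and hence $O(k)$ regions.

For a list with $d$ vertices, add a region $x$ with constraints
$$\pi'(y_0,x),\qquad \pi(x,y_d),\qquad R(x,y_j)\quad(0<j<d).$$
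Add one further region per selector, constrained to be $NTPP$ of all its other regions, including the regions $x$. For an edge between vertex $a$ of one list and vertex $b$ of another, add
$$PO(y_{a-1},y'_{b-1})\qquad\text{and}\qquad DC(y_a,y'_b).$$

In any solution, all regions of a selector overlap. Thus $x$ is comparable with $y_0,\dots,y_d$, and $y_{a-1}\le x\le y_a$ for some $a\in[d]$. Choose vertex $a$. By (A2), the edge constraints prevent two adjacent choices.

Conversely, take nonadjacent choices. For a list with choice $a$, use the links $\pi'(y_j,x)$ for $j<a$ and $\pi(x,y_j)$ for $a\le j\le d$. Keep the basic constraints as links. The diagram is acyclic, since passing through a region $x$ increases the first coordinate.

Consider a directed path between two distinct points of a line. It expresses the direction $(s,s^2)$ as a convex combination of the directions it uses. By strict convexity these all equal $(s,s^2)$, so the path uses only the region $x$ of that line.

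It follows that no link between $x$ and some $y_j$ has a parallel path. It also follows that $y_{a-1}\le y_a$ holds only for the chosen $a$. At most one edge is encoded between any two selectors, so both links of that edge are isolated. Observation 10 gives a solution. ∎

### 5.2 Relations of All Three Types

**Theorem 13.** *Let a fragment $\Gamma$ contain relations of types 1, 2 and 3, not necessarily distinct. Satisfiability of a CNF formula with $N$ variables and at most $N^{1.1}$ literal occurrences reduces in $2^{O(N/\log\log N)}$ time to a disjunction of $\mathrm{CSP}(\Gamma)$ instances with $O(N/\log\log N)$ variables each.*

Orient the three relations $R_1,R_2,R_3$ as in Definition 2. We can choose $\rho_1\in\{DC,EC,PO\}$, $\rho_3\in\{DC,EC\}$ and $\pi_2,\pi_3\in\{TPP,NTPP\}$ such that
$$\{\rho_1,NTPP,EQ\}\subseteq R_1,\qquad\{EC,\pi_2\}\subseteq R_2,\qquad\{\rho_3,\pi_3,EQ\}\subseteq R_3.$$
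Under $R_1(a,b)$, the inclusion $a<b$ implies $a\ll b$. Under $R_2(a,b)$ or $R_3(a,b)$, overlap implies $a\le b$.

The construction is built from *options*, each an opportunity to merge three regions. Each of these regions takes part in up to $r$ options, but the intended solution merges it at most once. A group of options then stores $\Theta(\log r)$ bits at a cost of $O(1)$ regions. A graph of girth $\Omega(r^2)$ prevents unwanted overlaps, and we can afford this when $r$ is a small power of $\log N$.

**The frame.** Let $r=\Theta((\log N)^{1/3})$ be a power of two, and now put $q=32r$. Start with the options
$$e=(s,i,j,l)\in[2]\times[r]\times[r]\times[q],$$
where $e$ has *time* $t(e)=i(r+1)+j$. Form a bipartite graph by joining each option to seven nodes, of different kinds, as in Table 2.

| Node | Indexed by |
|---|---|
| pair node $c(e)$ | $(i,j,l)$ |
| group $K(e)$ | $(1,i,j)$ if $s=1$, and $(2,i,j,l\bmod32)$ if $s=2$ |
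| controller $h(e)$ and flag $w(e)$ | $(s,i,j)$ |
| bottom $y(e)$ | $(s,i,j,l\bmod32)$ |
| middle $u(e)$ | $(s,i,l)$ |
| top $x(e)$ | $(s,j,l)$ |

*Table 2: The neighbours of an option.*

This graph has $m=O(r^3)$ edges. Let $\gamma$ be a sufficiently large constant multiple of $r^2$. There is an $m$-regular graph of girth at least $\gamma$ with $m^{O(\gamma)}=N^{o(1)}$ vertices (Erdős & Sachs, 1963), and exhaustive search finds one in $2^{N^{o(1)}}$ time. Its bipartite double cover splits into $m$ perfect matchings.

Replace each node of our graph by a copy of the appropriate side of this double cover, and replace its $m$ edges by the $m$ matchings. The result is the *frame*. It has $N^{o(1)}$ nodes. Its girth is at least $\gamma$, since a cycle projects to a closed walk without backtracking in the double cover.

Copies inherit their indices and times. The two options at a pair node are *twins*, written $e$ and $\bar e$. We identify a group with its set of options, and call groups with $s=1$ *rows*. A row has one option for each $l\in[q]$. If there are $\beta$ rows, then there are $O(\beta)$ groups, controllers, flags, bottoms, middles and tops.

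A *selection* is a set of options that is closed under twins, has exactly one member in each group, and uses no bottom, middle or top twice. It determines a vector of indices $l$, one per row.

**Lemma 14.** *We can delete some groups, their options and the twins of those options, so that a set $S$ of at least $\beta/2$ rows remains and a $2^{-O(\beta)}$ fraction of the vectors in $[q]^S$ come from selections.*

*Proof.* Independently choose a random option in each row, together with its twin. A row *collides* if one of these two options shares a bottom, middle, top or group with an option chosen for another row. Seven nodes of degree $r$ are relevant. By the girth, their other options are decided by other rows. So a row collides with probability at most $7r/q<1/4$.

With probability at least $1/2$, at least half of the rows do not collide. The options chosen for these rows meet one of $2^{O(\beta)}$ possible sets of groups. Keep the most frequent such set and delete the other groups. Each outcome giving this set restricts to a selection. ∎

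Identify $[q]$ with $\mathbb Z_2^{\log q}$. By averaging, some translate of the set of selection vectors covers a $2^{-O(\beta)}$ fraction of any given subset of $[q]^S$. A greedy choice therefore covers $[q]^S$ with $2^{O(\beta)}$ translates. The deletion and the cover can both be computed in $2^{N^{o(1)}}$ time.

**The blocks.** Branch on the at most $N^{0.9}$ variables of the formula with more than $N^{1/5}$ occurrences. Split clauses longer than $N^{1/5}$ using $O(N^{0.9})$ new variables. We may assume that no clause is empty.

Divide the variables into packets of size $\log q=\Theta(\log\log N)$. A packet shares clauses with at most $N^{2/5+o(1)}$ others. Colour the packets greedily so that packets sharing a clause have different colours. Divide each colour class into batches of $|S|$ packets, padding the last batch with unused variables.

Each batch receives a copy of the frame, called a *block*, with one row per packet. A clause involves at most one row of each block. The controllers, flags, bottoms, middles and tops become regions. There are $O(N/\log\log N)$ of them in total.

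For each block, guess one of the translates. Each option in a row then denotes an assignment to the row's packet, namely its translated index $l$. There are $2^{O(N/\log\log N)}$ guesses in total. For every assignment to the formula, some guess represents it by a selection in each block.

**The constraints.** We temporarily allow constraints $O(a,b)$ and ignore the number of auxiliary regions.

A *stage* is a pair $(A,B)$ of disjoint sets of regions. It *holds* if $a\le b$ for some $a\in A$ and $b\in B$. A *chain* at a region $p$, with stages $(A_1,B_1),\dots,(A_d,B_d)$, has new regions $z_0,\dots,z_d$ called *relays*. Its constraints are $NTPP(z_0,p)$ and, for each $i\in[d]$,
$$O(z_{i-1},a)\ \ (a\in A_i),\qquad R_3(b,p)\text{ and }O(z_i,b)\ \ (b\in B_i),\qquad R_3(z_i,p).$$

Suppose that $z_{i-1}\le p$ and stage $i$ holds. Then some $b\in B_i$ overlaps $p$, so $b\le p$, and hence $z_i\le p$. Thus $z_d\le p$ if all stages hold. A *forbidding* chain has $DC(z_d,p)$ in place of $R_3(z_d,p)$, so its stages cannot all hold.

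For a set $F$ of options, write $\mathrm{acc}(F)$ for the stage $(x(F),y(F))$. Let $P(e)$ be the set of options earlier than $e$ that share its middle or its top. Let $\bar P(e)$ be the set of their twins. We impose four families of constraints.

- **(C1)** For each option $e$, a chain at $h(e)$ with a stage $\mathrm{acc}(K(\bar f)\setminus\{\bar f\})$ for each $f\in P(e)$. Call its last relay $z_e$.
- **(C2)** For each option $e$, omitting the argument $e$,
$$O(z_e,y),\ O(z_e,u),\ O(z_e,x),\quad R_3(h,y),\ R_3(y,u),\ R_3(u,x),\quad R_1(y,x),\ EC(w,y),\ R_2(w,x).$$
- **(C3)** For each group $K$, a forbidding chain with a stage $\big(\{w(e)\}\cup x(\bar P(e)),\ \{x(e)\}\cup y(\bar P(e))\big)$ for each $e\in K$.
- **(C4)** For each clause, a forbidding chain with a stage $\mathrm{acc}(F)$ for each row it involves. Here $F$ consists of the options in that row whose assignments satisfy no literal of the clause.

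The forbidding chains are placed at new regions called *checkers*. Several chains may share a checker, provided that they involve disjoint sets of blocks. The relays of (C1) count as part of their block.

**Lemma 15.** *If the constructed instance has a solution, then the formula is satisfiable.*

*Proof.* Call $e$ *accepted* if $y(e)\equiv x(e)$. We show by induction on time that every group contains an accepted option. Suppose that $K$ does not, and take $e\in K$.

If a member of $\bar P(e)$ is accepted, the stage of $e$ in (C3) holds. Otherwise, by induction, all stages in the chain of $e$ in (C1) hold, so $z_e\le h$. The constraints (C2) then give, in turn, $h\le y$, $y\le u$ and $u\le x$. Since $e$ is not accepted, $y\ll x$. By (A3), $w$ overlaps $x$, so $w\le x$. Again the stage of $e$ in (C3) holds.

Thus all stages of a forbidding chain hold, a contradiction. Now choose an accepted option in each row. By (C4), the resulting assignment satisfies every clause. ∎

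**Lemma 16.** *If selections in the blocks represent a satisfying assignment, then the constructed instance has a solution. This solution is generated by a diagram in which no arc enters a relay.*

*Proof.* We label each constraint and check that the generated scenario preserves the labels.

*The labels.* Call $e$ *closed* if a member of $P(e)$ is selected. Selected options are not closed. Call all other options *declined*. Label the constraints (C2) as follows.

| Option | $hy$ | $yu$ and $ux$ | $yx$ | $wx$ |
|---|---|---|---|---|
| closed | $\rho_3$ | $\rho_3$ | $\rho_1$ | $EC$ |
| selected | $\pi_3$ | $EQ$ | $EQ$ | $EC$ |
| declined | $\pi_3$ | $\pi_3$ | $NTPP$ | $\pi_2$ |

Call a stage $\mathrm{acc}(F)$ *true* if $F$ has a selected member. Call the stage of $e$ in (C3) true if $e$ is not selected. A stage is *passed* if it and all earlier stages of its chain are true. The relay $z_i$ is *reached* if $i=0$ or stage $i$ is passed. Thus $z_e$ is reached exactly when $e$ is not closed. The last relay of a forbidding chain is never reached.

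Label the $R_3$ constraints of passed stages by $\pi_3$, and those of other stages by $\rho_3$. Basic constraints are their own labels. Label overlap constraints by $PO$. These last constraints hold in the generated scenario whether or not their labels are preserved.

*Levels.* Give $y(e)$ level $t(e)$ and $h(e)$ level $t(e)-\frac12$. A middle or top with a selected option gets the time of that option as its level. Any other middle gets level $(i+1)(r+1)$, and any other top gets a level above all these. Checkers are highest, while relays and flags are lowest.

The options at a middle have the same $i$ and different $j$. Those at a top have different $i$. It follows that $EQ$ arcs preserve the level and all other arcs increase it. So the diagram generates a scenario. Equivalence classes have at most three members, so simple directed paths have length $O(r^2)$. We call a directed path traversed backwards a *descent*.

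*Routes.* Within a block, each check below concerns only nodes at distance $O(r^2)$ from one node of the frame. By the choice of $\gamma$ these nodes form a tree, and we argue in that tree.

Locate the relays of the chain of $e$ in (C1) at the node $e$. The *regions of $e$* are these relays and $h(e),y(e),u(e),x(e),w(e)$. A link between two of them is *local to $e$*.

Every other link within a block is a *test link* from (C1). It joins a *reader*, which is $h(e)$ or a relay of $e$, to a *target*, which is $y(g)$ or $x(g)$. Between $e$ and $g$, its route in the frame is
$$e,\ v,\ f,\ c(f),\ \bar f,\ K(\bar f),\ g,\qquad\text{where }v\in\{u(e),x(e)\}\text{ and }f\in P(e).$$
Call the directed segment from $f$ to $g$ a *crossing*. We need three facts.

**(F1)** *If $a\in D(b)$ within a block, every pair node and group on the tree path from $b$ to $a$ lies in a crossing of that path. If there are none, all descents from $b$ to $a$ use only local links.*

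A descent along a test link starts above the time of its crossing and ends at that time. So a descent uses at most one crossing of each time. Its walk in the frame passes exactly once through the pair node and group of each crossing, and meets no others. In a tree, such a node and the two edges used at it remain on the path between the ends of the walk.

**(F2)** *A simple descent between two regions of $e$ uses only links local to $e$.*

By (F1), it uses only local links. If it left the regions of $e$, it would have to return through the region at which it left.

**(F3)** *For an option $g$, let $X_g$ be the side of the edge $gK(g)$ that contains $g$. Suppose that $b\in X_g$ and the path from $b$ to $g$ avoids $c(g)$. Then $D(b)\subseteq X_g$. Every link of the block from $D(b)$ to the outside of $X_g$ is a test link with its target in $D(b)$.*

A path from $b$ out of $X_g$ reaches $K(g)$ without passing through $c(g)$, which (F1) forbids. A link across $gK(g)$ is a test link. Either its target is in $X_g$, or its reader lies behind $c(g)$. The path from $b$ to such a reader continues from $g,c(g),\bar g$ to a middle or top, so (F1) excludes the reader from $D(b)$.

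*Links of chains.* Let $p$ be a controller or checker. Call the members of the sets $B_i$ in its chains its *inputs*. We claim:

- **(a)** Each region of a stage at $p$ is linked to $p$ and its relays only as that stage prescribes. If $b,b'$ are inputs from different stages, no link joins $D(b)$ to $D(b')$.
- **(b)** Let $b$ be an input from a stage $(A,B)$. Among $p$, its relays and the regions linked to them, $D(b)$ contains only $b$ and possibly members of $A$. The latter occurs only if the stage is true.

First let $p$ be a controller. The regions of its stages come in pairs $x(g),y(g)$, for distinct options $g$ at distance 7 from $p$. The sides $X_g$ are disjoint and contain no region of an option at $p$. A test link has only one target, so (F3) gives (a). It also reduces (b) to the fact that $x(g)\le y(g)$ only if $g$ is selected, which follows from (F2).

Now let $p$ be a checker. Different chains, and different stages of a chain in (C4), involve different blocks. Within a stage of (C4), the preceding argument applies.

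In (C3), the regions of the stage of $e$ lie in $X_e$, and their paths to $e$ avoid $c(e)$. So (F3) separates different stages. Within this stage, the path between regions of two different options contains a pair node but no group. Such regions are incomparable by (F1). By (F2), the only remaining inclusions below an input are $w(e)\le x(e)$ with $e$ declined, and $x(\bar f)\le y(\bar f)$ with $f\in P(e)$ selected. In both cases the stage is true. This proves (a) and (b).

The set $D(p)$ consists of $p$, its reached relays, and the down-sets of the inputs of passed stages. A reached relay is linked to an unpassed stage only through the set $A$ of the first untrue stage. Hence (a) and (b) show that every idle link from an input to $p$ is isolated.

The neighbours of an unreached relay, other than $p$, belong to unpassed stages or are $y(e),u(e),x(e)$ in (C2). By (b), none of them is in $D(p)$. So the relay's link to $p$ is isolated too.

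No input lies below another, and each relay has at most one outgoing arc. Therefore no arc into $p$ has a parallel simple path.

*Arcs and flags in (C2).* By (F2) and the labels, the arcs labelled $\pi_2$ or $\pi_3$ have no parallel simple paths.

No descent passes through a flag. By (F1), the only links from $w(e)$ to $D(y(e))\cup D(x(e))$ are therefore $wy$ and $wx$. If $e$ is closed, both are isolated by (F2). If $e$ is declined, $wy$ is isolated. If $e$ is selected, both are labelled $EC$ and $y\equiv x$, so they generate no overlap and keep their labels.

*Closed options.* It remains to check $hy$, $yu$, $yx$ and $ux$ for a closed option $e$. In the first three cases put $v=y$. In the last, let $v$ be an end that has an earlier selected option. Let $v'$ be the other end. The level of $v$ is at most $t(e)$.

Checkers and their relays lie in neither $D(v)$ nor $D(v')$. Let $Y$ be the side of the edge $ve$ that contains $v$. The links of the block across this edge are:

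1. links local to $e$ with end $v$, all of which are idle;
2. test links with target $v$ that arrive through $K(e)$;
3. if $v\ne y$, test links whose reader is $h(e)$ or a relay of $e$;
4. if $v\ne y$, test links whose reader belongs to a later option at $v$.

A reader of kind 4 is a controller of level above $t(e)$, or a relay whose only possible arc enters that controller. So it is not in $D(v)$. Readers of kinds 2 and 3 lie outside $Y$. Hence $D(v)\subseteq Y$.

By (F3), $D(v')$ contains no reader of kind 2. By (F2), it contains no reader of kind 3, since $v'\ne h$ whenever that kind occurs. Hence $D(v')$ avoids $Y$, and every link between $D(v)$ and $D(v')$ is of kind 1.

By (F2), the only regions of $e$ in $D(v')$ are $v'$ and, if $v'=h$, the reached relays. Since $z_e$ is not reached, $vv'$ is isolated. Observation 10 completes the proof. ∎

*Proof of Theorem 13.* Lemmas 15 and 16 establish correctness. We must still remove the overlap constraints and reduce the number of checkers and relays.

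For each controller, flag, bottom, middle and top $v$, add a region $v^\circ$ with $NTPP(v^\circ,v)$. Replace each $O(z,v)$ by $PO(z,v^\circ)$, which implies it. In the diagram of Lemma 16, the generated relations between old regions do not change. The new $PO$ links join regions with no incoming arcs, so they are isolated.

For a suitable $\delta=N^{1/5+o(1)}$, each block meets at most $\delta$ forbidding chains, and each such chain meets at most $\delta$ blocks and has at most $\delta$ relays. There are $O(N\delta)$ forbidding chains. Colour them with $O(\delta^2)$ colours so that chains sharing a block have different colours. Divide each colour class among checkers, with up to $\lceil\delta\log N\rceil$ chains per checker. This uses $O(N/\log N+\delta^2)$ checkers.

The *scope* of a checker consists of the checker, its relays, and all regions of the blocks that its chains involve. Every link lies within a scope, and scopes are closed under descents. At most $N^{3/5+o(1)}$ relays lie in or are linked to a given scope. Each relay lies in or is linked to at most $N^{1/5+o(1)}$ scopes.

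We can therefore colour the relays with $N^{4/5+o(1)}$ colours so that relays lying in or linked to a common scope have different colours. Identify all relays of the same colour.

Identification cannot make an unsatisfiable instance satisfiable. Conversely, in our diagram no arc enters a relay and no link joins two relays. So each scope remains closed under descents and retains exactly its old links. The generated relation between two regions depends only on the links among their down-sets. Hence every constraint remains satisfied.

The final instance uses only relations of $\Gamma$ and has $O(N/\log\log N)$ variables. ∎

*Proof of Theorem 4.* The upper bounds are Theorems 8 and 9, and part 3 is Theorem 12.

For the lower bound in part 2, $\Gamma$ contains relations of all three types. By Theorem 13, a $2^{o(n\log\log n)}$ algorithm would decide CNF formulas with $N$ variables and length at most $N^{1.1}$ in $2^{o(N)}$ time.

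Encode an instance from Lemma 11 by naming each choice in binary. Use one clause for each unused name and one for each edge between lists. After padding, the formula has $N=\Theta(k\log k)$ variables and length $O(k^{1.03}\log k)\le N^{1.1}$. This gives a $2^{o(k\log k)}$ algorithm for the original Clique instance, contradicting NCH. ∎

## 6 Concluding Remarks

Under NCH, Theorem 4 determines which RCC-8 fragments containing the basic relations are single exponential, and gives the optimal exponent, up to a constant factor, for all the others. Several questions remain. First, can the lower bounds be derived from the $k\times k$ Clique hypothesis itself? Second, we prove no $2^{\Omega(n)}$ lower bound for the classes $\mathcal S_i$. Can the recent subexponential algorithms for satisfiability be extended to them? Last, the proof of Theorem 9 uses little beyond the fact that certain pairs must be ordered once they have a common lower bound. Does the running time $2^{\Theta(n\log\log n)}$ also occur in other qualitative calculi?

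## References

Alon, N., Yuster, R., & Zwick, U. (1995). Color-coding. *Journal of the ACM, 42*(4).

Althöfer, I., Das, G., Dobkin, D., Joseph, D., & Soares, J. (1993). On sparse spanners of weighted graphs. *Discrete & Computational Geometry, 9*.

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences, 32*(12).

Bodirsky, M., & Wölfl, S. (2011). RCC8 is polynomial on networks of bounded treewidth. In *Proc. IJCAI*.

Clarkson, K. L., & Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry, 4*.

Cygan, M., Fomin, F. V., Golovnev, A., Kulikov, A. S., Mihajlin, I., Pachocki, J., & Socała, A. (2017). Tight lower bounds on graph embedding problems. *Journal of the ACM, 64*(3).

Erdős, P., & Sachs, H. (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe, 12*.

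Gaspers, S. (2026). A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699.

Hesse, W. (2003). Directed graphs requiring large numbers of shortcuts. In *Proc. SODA*.

Jonsson, P., Lagerkvist, V., & Osipov, G. (2021). Acyclic orders, partition schemes and CSPs: Unified hardness proofs and improved algorithms. *Artificial Intelligence, 296*.

Kleitman, D. J., & Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics, 41*(2).

Lagerkvist, V., Groven, J., & Eriksson, L. (2026). Towards single exponential time for temporal and spatial reasoning: A study via redundancy and dynamic programming. arXiv:2605.21267.

MIT Hardness Group, Brunner, J., Demaine, E. D., Frei, F., Gomez, T., Hecher, M., Li, J., & Lynch, J. (2026). ETH is dead, long live SH. arXiv:2611.02650.

Molter, H. (2026). Running-time lower bounds under FPT ≠ W[1]. arXiv:2611.26080.

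Postnikov, A. (2009). Permutohedra, associahedra, and beyond. *International Mathematics Research Notices, 2009*(6).

Randell, D. A., Cui, Z., & Cohn, A. G. (1992). A spatial logic based on regions and connection. In *Proc. KR*.

Renz, J. (1999). Maximal tractable fragments of the region connection calculus: A complete analysis. In *Proc. IJCAI*.

Renz, J., & Nebel, B. (1999). On the complexity of qualitative spatial reasoning: A maximal tractable fragment of the region connection calculus. *Artificial Intelligence, 108*.
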